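# MinHash on a Circular Track: Applying the Probabilistic Method to One-Permutation Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** MinHash estimates the Jaccard similarity $J$ of two subsets of $\{1,\dots,D\}$ using $K$ independent permutations. Li and Li's C-MinHash uses two permutations, one to shuffle the data and one that is rotated $K$ times, and it has smaller variance. Their experiments indicate that a single permutation can do both jobs with essentially the same mean squared error. They left this unproved.

We prove it. For all pairs of sets and all $K\le D$, the mean squared errors of the two versions differ by $\tilde O(D^{-1/6})/K$. We also find the tails. In both versions, an error of $\varepsilon$ has probability at most $C\exp\big(-c\min\{\varepsilon^2K,\ \varepsilon\sqrt{K\ln(eD/K)}\}\big)$, and this exponent is optimal up to a constant factor when $K\le D/12$. So dropping the second permutation costs almost nothing, but rotation has a cost that the variance does not show.

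The proofs treat the sketch as an instance of Kuszmaul's min-hash construction of train tracks with gaps. They combine his bound on which pillars get used with alterations and exponential supermartingales.

---

**One Permutation Too Many.** Suppose that you are preparing a large collection of documents for a learning algorithm. Each document is a subset of $[D]=\{1,\dots,D\}$, and you want $K$ features that preserve the Jaccard kernel $J=|A\cap B|/|A\cup B|$. MinHash [2, 9] supplies them, with variance $J(1-J)/K$, if you are willing to store $K$ random permutations.

A thrifty colleague suggests storing one permutation and rotating it. *Documents have structure,* you object, *so they must be shuffled first, and that takes a second permutation.* The colleague points out that you already own a permutation.

Both sketches are due to Li and Li [7, 8]. For $K\le D$, and with indices taken modulo $D$, they define
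$$h_k(A)=\min_{i\in A}\pi(\sigma(i)-k),\qquad \hat J=\frac1K\,\big|\{k\in[K]:h_k(A)=h_k(B)\}\big|.$$
We write $\hat J_2$ when $\sigma,\pi$ are independent uniform permutations, and $\hat J_1$ when $\sigma=\pi$ is uniform.

Li and Li proved that $\hat J_2$ is unbiased and improves on the variance of MinHash. Kang, Hood and Wong [5] recently gave a more direct way to compute such variances. For $\hat J_1$, Li and Li derived an expression for the mean, and supported their claim about the mean squared error by experiments. To our knowledge the claim has remained open, and no exponential tail bound was known for either estimator. (Other economical sketches do have such bounds [3].)

**The Starting Point: A Circulant Sketch Is a Train.** Kuszmaul [6] asks how few pillars can support a train car, with arbitrarily placed wheels, at every offset along a track. One of his solutions gives the pillars random priorities and selects, at each offset, the first pillar that lies under a wheel. C-MinHash runs this procedure on a circular track.

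Let $U=A\cup B$, $I=A\cap B$ and $f=|U|$. We assume $0<J<1$, since otherwise the sketch is exact. The ***wheels*** are the points of $S=\sigma(U)$. Each $p\in[D]$ is a ***pillar*** with priority $\pi(p)$. Offset $k$ is ***taken*** by the first pillar $p$ in its ***window*** $S-k$, and it is ***won*** by the wheel $p+k$.

Give each wheel $s$ the ***label*** $y_s=\mathbf 1[s\in\sigma(I)]-J$, so that the labels sum to zero. Let $n_s$ count the wins of $s$, and put $u_s=n_s-K/f$. The $k$-th hashes agree exactly when the winner lies in $\sigma(I)$, so
$$Z:=K(\hat J-J)=\langle y,n\rangle=\langle y,u\rangle .$$

This already explains the variance reduction with two permutations. Take offsets $k\ne l$ whose windows share $t$ pillars. If the first pillar of the union is shared, the winners differ. Otherwise it settles one offset, and the other offset has the same winner with probability $1/f$. The winners therefore agree with probability $\frac1f\big(1-\frac{t}{2f-t}\big)$.

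Given $S$ and $\pi$, the set $\sigma(I)$ is a uniform subset of $S$ of size $Jf$. Hence
$$\mathbb E Z^2=J(1-J)\frac{f}{f-1}\,\mathbb E\|u\|^2=J(1-J)\Big(K-\frac1{f-1}\sum_{k\ne l}\mathbb E\frac{t}{2f-t}\Big).$$
Since $\mathbb Et=f(f-1)/(D-1)$, Jensen's inequality gives
$$\operatorname{Var}\hat J_2\le\frac{J(1-J)}K\Big(1-\frac{K-1}{2D-f-1}\Big).\tag{1}$$

With one permutation this calculation fails, because the priorities determine the wheels. The way out is the observation behind Kuszmaul's analysis: only about a $1/f$ fraction of the pillars, up to a logarithm, arrive early enough to be used. The wheels depend only on the priorities of the $f$ pillars in $U$, and only logarithmically many of those are early. A small alteration should therefore remove the dependence.

**Outline.** Section 1 bounds the tails of $\hat J_2$. Section 2 proves a matching lower bound for both estimators. Section 3 gives two alterations, which transfer the mean squared error and the tail bound from $\hat J_2$ to $\hat J_1$.

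Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\lesssim$ hides such a constant. We use
$$\Lambda=\ln\frac{eD}K,\qquad \kappa=e^{-\Lambda/4},\qquad \Psi(\varepsilon)=\min\{\varepsilon^2K,\ \varepsilon\sqrt{K\Lambda}\},\qquad z(r)=\sqrt{rK}+r\sqrt{K/\Lambda}.$$
To prove $\Pr[|\hat J-J|\ge\varepsilon]\le Ce^{-c\Psi(\varepsilon)}$, it suffices to prove $\Pr[|Z|>Cz(r)]\le Ce^{-cr}$ for all $r\ge1$. One then takes $r$ to be a small multiple of $\Psi(\varepsilon)$.

## 1 Sketches with Two Permutations

Define the ***crowding*** of the wheels by
$$g=\max_p|S\cap(p+[K])|\le f.$$
No pillar takes more than $g$ offsets. This bound plays the part that the Lipschitz condition plays in [6].

### 1.1 Three Bounds for a Fixed Train

Fix $\sigma$. Generate $\pi$ by drawing independent uniform pillars and ordering them by first appearance. Before a draw, let $R$ be the set of offsets not yet taken, and put $q=|R|/D$. If pillar $p$ is drawn, each wheel in $a=S\cap(p+R)$ wins one offset.

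We will use three facts. Each wheel lies in $a$ with conditional probability $q$. We always have $|a|\le g$. Over the whole process, which ends almost surely, the sizes $|a|$ sum to $K$.

**Arbitrary labels.** A draw adds $\Delta=\sum_{s\in a}y_s$ to $Z$. This increment has conditional mean zero and satisfies $|\Delta|\le|a|$, so $\sum\Delta^2\le gK$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, the process $\exp\sum(\theta\Delta-\theta^2\Delta^2)$ is a supermartingale when $|\theta|\le1/(2g)$. Taking $\theta=\pm x/(2gK)$ gives
$$\Pr[|Z|\ge x]\le2e^{-x^2/(4gK)}\tag{2}$$
for $0\le x\le K$. The bound is trivial for $x>K$.

**Balance among the wheels.** Next we show that the wins are evenly shared, wherever the wheels are. Put $L=\frac1{16}\ln(ef/g)$. This choice ensures
$$2Lg/f\le1/8,\qquad 8Le^{4L}\le f/g.$$
For the second inequality, set $x=\ln(f/g)$ and note that $\ln\frac{1+x}2+\frac{1+x}4\le\frac{3x-1}4\le x$.

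When $m$ offsets have been taken, let $u_s$ be the number of wins of $s$ so far, minus $m/f$. Thus $\sum_su_s=0$ and $u_s\ge-K/f$. Consider the potential
$$\Phi=\exp\Big(w(m)\|u\|^2-\frac{2Lm}K\Big),\qquad w(m)=\frac{L(2K-m)}{2K^2}\le\frac LK.$$

Write $u(a)=\sum_{s\in a}u_s$, so that $u(a)\ge-Kg/f\ge-K$. A draw increases $\|u\|^2$ by at most $2u(a)+|a|$, and decreases $w$ by $L|a|/(2K^2)$. So $\ln\Phi$ increases by at most
$$2w(m)u(a)-\frac{L|a|\|u\|^2}{2K^2}+\Big[-\frac{L|a|\,u(a)}{K^2}+\frac{L|a|}K-\frac{2L|a|}K\Big].$$
The bracket is nonpositive. The increase is therefore at most $X-Y$, where
$$X=2w(m)u(a),\qquad Y=\frac{L|a|\|u\|^2}{2K^2}.$$

We claim that $\mathbb Ee^{X-Y}\le1$ conditionally on the past. This is clear if $u=0$. Otherwise, let $\omega=\sum_{s\in a}u_s^2/\|u\|^2\in[0,1]$. Then $\mathbb EX=0$, $\mathbb E\omega=q$ and $X\ge-1/8$. Cauchy–Schwarz gives $X^2\le8L\omega Y$, and hence $|X|\le Y/2+4L$. Using $e^X-1-X\le\frac12X^2e^{|X|}$ and $Ye^{-Y/2}\le1-e^{-Y}$, we obtain
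$$\begin{aligned}e^{X-Y}-1-X&=e^{-Y}(e^X-1-X)-(1+X)(1-e^{-Y})\\&\le4Le^{4L}\omega\,(1-e^{-Y})-\tfrac12(1-e^{-Y}).\end{aligned}$$

Let $\gamma$ be the value that $1-e^{-Y}$ would have if $|a|=g$. By monotonicity and concavity, $\gamma|a|/g\le1-e^{-Y}\le\gamma$. Since $\mathbb E|a|=qf$,
$$\mathbb Ee^{X-Y}-1\le\gamma q\Big(4Le^{4L}-\frac f{2g}\Big)\le0.$$
Thus $\Phi$ is a supermartingale that starts at $1$. Markov's inequality at the end of the process yields
$$\Pr\big[\|u\|^2\ge4K+2Kr/L\big]\le e^{-r}.\tag{3}$$

**A spare wheel.** Section 3 will need to know how often a wheel at an arbitrary location $x$ could win. Define
$$v_x=\big|\{k\in[K]:\pi(x-k)\le\min\pi(S-k)\}\big|.$$
For each draw $p$, let $\xi=\mathbf 1[x-p\in R]$. These indicators sum to at least $v_x$. If $0<\beta\le1/g$ and $\theta=\ln(1+\beta f/2)$, then conditionally on the past,
$$\mathbb Ee^{\theta\xi-\beta|a|}\le\mathbb Ee^{-\beta|a|}+(e^\theta-1)q\le1-\frac{\beta qf}2+(e^\theta-1)q=1.$$
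It follows that
$$\Pr\Big[v_x\ge\frac{\beta K+r}{\ln(1+\beta f/2)}\Big]\le e^{-r}.\tag{4}$$

### 1.2 A Random Train

Now let $\sigma$ be random. If $g>j$, then some wheel has $j$ others among the next $K-1$ locations. Therefore
$$\Pr[g>j]\le f\Big(\frac{efK}{jD}\Big)^j=f\Big(\frac{e^2\kappa^4f}j\Big)^j.$$
For $j\ge e^2\kappa^3f$, this is at most $j\kappa^{j-3}$. So for $r\ge1$, with probability at least $1-e^{-r}$,
$$g\lesssim1+\kappa^3f+r/\Lambda.\tag{5}$$

Suppose first that $\kappa^3f\le1+r/\Lambda$. Then (2) and (5) give $|Z|\lesssim\sqrt{rK(1+r/\Lambda)}\le z(r)$ with probability at least $1-3e^{-r}$.

Otherwise, (5) gives $g\lesssim\kappa^3f$. Together with $g\le f$, this implies $L\gtrsim\Lambda$. By (3), we have $\|u\|^2\lesssim K(1+r/\Lambda)$ with probability at least $1-2e^{-r}$. The labels are still random, and we can apply the following result to them.

**Theorem 1.1 (Joag-Dev and Proschan [4]).** *Let $\xi_s$ be the membership indicators of a uniformly random subset of a given size. If the functions $\phi_s\ge0$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod_s\phi_s(\xi_s)\le\prod_s\mathbb E\phi_s(\xi_s)$.*

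Split $\langle y,u\rangle$ according to the sign of $u_s$. Cauchy–Schwarz, Theorem 1.1 and Hoeffding's lemma give $\mathbb E[e^{\theta Z}\mid S,\pi]\le e^{\theta^2\|u\|^2/4}$. So $|Z|\le\sqrt r\,\|u\|$ except with probability $2e^{-r}$, and again $|Z|\lesssim z(r)$. We have proved the following.

**Theorem 1.2.** *For all sets $A,B$, all $K\le D$ and all $\varepsilon>0$,*
$$\Pr[|\hat J_2-J|\ge\varepsilon]\le Ce^{-c\Psi(\varepsilon)}.$$

## 2 A Matching Lower Bound on the Tail

Ordinary MinHash has tail at most $2e^{-2\varepsilon^2K}$, so one might hope to remove the second term of $\Psi$. This is impossible. Occasionally the wheels with the same label bunch together, and then a few lucky pillars decide many offsets.

Assume $K\le D/12$ and $3/\sqrt K\le\varepsilon\le1/14$. Put $b=\lceil\varepsilon\sqrt{K/\Lambda}\rceil$, which is at most $\varepsilon^2K/2$. Take $A=[2b]$ and $B=[b]$, so that $J=1/2$. Define
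$$P_1=\sigma(I)-[K],\qquad P_2=\sigma(U\setminus I)-[K].$$
Let $\mathcal E$ be the event that $P_1$, $P_2$ and $U$ are pairwise disjoint and $|P_1|\le2K$.

There are arcs $Q_1,Q_2$ of length $K$ for which $Q_1-[K]$, $Q_2-[K]$ and $U$ are disjoint. The event $\mathcal E$ holds if $\sigma(I)\subseteq Q_1$ and $\sigma(U\setminus I)\subseteq Q_2$. Hence
$$\Pr[\mathcal E]\ge\Big(\frac K{eD}\Big)^{2b}=e^{-2b\Lambda}.$$
When $b=1$, a union bound gives the better estimate $\Pr[\mathcal E]\ge1-6K/D\ge1/2$.

Condition on any value of $\sigma|_U$ that satisfies $\mathcal E$. In both versions of the sketch, the pillars outside $U$ are still in uniformly random relative order. Generate this order with independent exponential clocks of rate $1$.

Now change the measure. Let the clocks in $P_1$ run at rate $1+\eta$ until time $1/b$, where $\eta=14\varepsilon\le1$. The relative entropy of a changed clock with respect to an original one is
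$$\big(1-e^{-(1+\eta)/b}\big)\Big(\ln(1+\eta)-\frac\eta{1+\eta}\Big)\le\frac{\eta^2}b.$$
So the total relative entropy $H$ is at most $2K\eta^2/b$.

Each window has $b$ clocks of each kind. Under the new measure, its winner lies in $\sigma(I)$ with probability
$$\frac12+\big(1-e^{-(2+\eta)}\big)\frac\eta{2(2+\eta)}\ge\frac12+\frac\eta7.$$
Thus $\mathbb EZ\ge2\varepsilon K$. To show that $Z$ is usually large as well, we use a standard inequality.

**Theorem 2.1 (Efron–Stein; see [1]).** *Let $Z$ be a square-integrable function of finitely many independent variables, and let $Z^{(p)}$ be its value after the $p$-th variable is resampled. Then $\operatorname{Var}Z\le\frac12\sum_p\mathbb E(Z-Z^{(p)})^2$.*

Resampling the clock of $p$ affects only the offsets that $p$ takes before or after the change. These two sets are nested, and their sizes $N_p,N_p'$ are at most $b$. So $(Z-Z^{(p)})^2\le b(N_p+N_p')$. Since $\sum_pN_p=K$, we get $\operatorname{Var}Z\le bK\le\varepsilon^2K^2/2$.

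By Chebyshev's inequality, the event $Z\ge\varepsilon K$ has probability at least $1/2$ under the new measure. If its original probability is $\rho$, then data processing gives $H\ge\frac12\ln(1/\rho)-\ln2$. Removing the conditioning,
$$\Pr[Z\ge\varepsilon K]\ge\tfrac14\Pr[\mathcal E]\,e^{-784\varepsilon^2K/b}.$$
If $\varepsilon^2K\le\Lambda$, then $b=1$ and this is at least $e^{-C\varepsilon^2K}$. Otherwise, both $b\Lambda$ and $\varepsilon^2K/b$ are at most $2\varepsilon\sqrt{K\Lambda}$. This gives the lower bound.

**Theorem 2.2.** *Let $K\le D/12$ and $3/\sqrt K\le\varepsilon\le1/14$. There are sets with $J=1/2$ for which both $\hat J=\hat J_1$ and $\hat J=\hat J_2$ satisfy*
$$\Pr[\hat J-J\ge\varepsilon]\ge e^{-C\Psi(\varepsilon)}.$$

## 3 Two Alterations for Removing a Permutation

We now start from independent uniform permutations $\sigma,\pi'$ and alter them into a single uniform permutation $\pi$. Let $Z'$ and $n'$ refer to the run that uses $(\sigma,\pi')$, and let $Z$ and $n$ refer to the run that uses $(\pi,\pi)$. We keep the notation $S=\sigma(U)$. We may assume that $D$ exceeds any given constant, because bounded $D$ is absorbed by the constants in our theorems.

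There are two ways to keep $Z$ close to $Z'$:

- **Altering the pillars (Section 3.1).** Keep the wheels and move a few early pillars. This suits small sets, for which each pillar takes few offsets.
- **Altering the wheels (Section 3.2).** Keep the early pillars and move a few wheels. This suits large sets, for which each wheel wins few offsets.

### 3.1 Altering the Pillars

Assume $f\le D^{2/3}$, and fix $r\ge1$. Call the pillars in $U$ ***inner*** and the rest ***outer***. Set $\pi=\sigma$ on $U$. Give the remaining priorities to the outer pillars in the relative order of $\pi'$.

Then $\pi$ is uniform, and the two runs have the same wheels and labels. An offset has the same winner in both runs unless an inner pillar takes it in one of them.

Suppose that $f>8r$, and set $T=\lceil2rD/f\rceil$. Let $\mathcal G$ be the event that the following three conditions hold.

(a) Every window contains at least $f/2$ outer pillars.

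(b) Every window contains one of the first $T$ outer pillars.

(c) In each run, at most $Cr$ inner pillars have priority at most $2T$.

A given window violates (a) with probability at most $2^f(f/D)^{f/2}\le e^{-r}$. If it satisfies (a), then it violates (b) with probability at most $(1-\frac f{2D})^T\le e^{-r}$. The counts in (c) are hypergeometric with mean at most $6r$, so Chernoff's bound applies to them. Altogether, $\Pr[\mathcal G]\ge1-CKe^{-r}$.

Since $Cr\le T$, on $\mathcal G$ only the first $2T$ pillars of each run take any offsets. At most $Cr$ of them are inner, and each takes at most $g$ offsets. Therefore
$$|Z-Z'|\lesssim rg\quad\text{with probability at least }1-CKe^{-r}.\tag{6}$$
This also holds when $f\le8r$, because there are only $f$ inner pillars.

For the mean squared error we need cancellation among the changed offsets. We will show that, with $r=5\ln D$,
$$\mathbb E(Z-Z')^2\lesssim r^3fK/D.\tag{7}$$

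If $f\le8r$, then $|Z-Z'|$ is at most the number of pairs $(i,p)\in U^2$ with $\sigma(i)-p\in[K]$. That number is at most $f^2$ and has mean $f^2K/D$, which gives (7). So assume $f>8r$. The complement of $\mathcal G$ contributes at most $CK^3D^{-5}$, which is negligible.

**Cancellation among the labels.** Let $V=S\cap[2T]$. Condition on $S$, on $\pi'$, and on the restriction of $\sigma^{-1}$ to $V$. This determines the first $2T$ pillars of both runs and whether $\mathcal G$ holds. On $\mathcal G$, it also determines $d=n-n'$, and we have $|V|\le Cr$.

The labels outside $V$ are still uniformly arranged. Let $\bar y$ be their average, or $0$ if there are none. Because $\sum_sd_s=0$, the difference $Z-Z'=\langle y,d\rangle$ has conditional mean $\sum_{s\in V}(y_s-\bar y)d_s$. Its conditional variance is at most $\|d\|^2$. By Cauchy–Schwarz,
$$\mathbb E\big[(Z-Z')^2\mathbf 1_{\mathcal G}\big]\lesssim r\,\mathbb E\big[\|n-n'\|^2\mathbf 1_{\mathcal G}\big].\tag{8}$$

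**The changed wins are spread out.** When (a) holds, consider a third run in which the inner pillars are deleted. For a set $G$ of offsets, let $n^0(G)$ record how many of them each wheel wins in that run. Let $G_p$ be the set of offsets that the inner pillar $p$ takes under $\pi$. On $\mathcal G$,
$$n-n^0([K])=\sum_{p\in U:\ \pi(p)\le2T}\big(\mathbf 1_{p+G_p}-n^0(G_p)\big),\tag{9}$$
and the sum has at most $Cr$ terms.

Condition on a $\sigma$ satisfying (a), and on the order of the pillars up to $p$. No outer pillar has yet appeared in the window of any offset in $G_p$. The remaining outer pillars are in uniform order.

Take two offsets in $G_p$. The first outer pillar in the union of their windows either gives them different winners in the third run, or settles just one of them. In the latter case, the other has the same winner with probability at most $2/f$. Since $|G_p|\le f$, we have, conditionally,
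$$\mathbb E\|n^0(G_p)\|^2\le|G_p|+2|G_p|^2/f\le3|G_p|.$$
Applying Cauchy–Schwarz to (9) now gives
$$\mathbb E\big[\|n-n^0([K])\|^2\mathbf 1_{\mathcal G}\big]\lesssim r\sum_{p\in U}\sum_{k\in[K]}\Pr[\pi(p)\le2T,\ p+k\in S].$$

By separating the case $\pi(p)=p+k$, we see that each probability is at most $\frac1D+\frac{2T(f-1)}{D(D-1)}\lesssim\frac rD$. So the right side is $O(r^2fK/D)$.

The same argument applies to $n'$. There, independence makes each probability equal to $2Tf/D^2\lesssim r/D$. The triangle inequality and (8) complete the proof of (7).

### 3.2 Altering the Wheels

Fix $r\ge1$ and put $T=\min\{D,\lceil rD/f\rceil\}$. Let $P$ be the set of the first $T$ pillars under $\pi'$. Define $\pi$ as follows.

- If $i\in P$, set $\pi(i)=\pi'(i)$.
- If $i\notin P$ and $\sigma(i)>T$, set $\pi(i)=\sigma(i)$.
- Match the remaining elements to the remaining values uniformly at random.

Given $\pi'$ and the set $\sigma^{-1}([T])$, the law of $\pi$ is invariant under permutations of the values above $T$. So $\pi$ is conditionally uniform among the permutations that agree with $\pi'$ on $P$. In particular, $\pi$ is uniform.

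The only elements whose wheels can move are those in $M=U\cap(P\cup\sigma^{-1}([T]))$. Let $F=\sigma(M)\cup\pi(M)$ be the set of their old and new locations. The size of $M$ is at most the sum of two hypergeometric variables, each with mean at most $2r$. Also, each window $S-k$ misses $P$ with probability at most $e^{-r}$. So with probability at least $1-CKe^{-r}$, every window meets $P$ and $|F|\lesssim r$.

Assume this event. Suppose that offset $k$ is taken at priority $t\le T$ in the $(\sigma,\pi')$ run. The two runs have the same first $t$ pillars. Hence the same element of $U$ wins in both, unless some $x\in F$ has $\pi'(x-k)\le t$. With $v_x$ computed from $(\sigma,\pi')$, we obtain two bounds:
$$|Z-Z'|\lesssim r\max_xv_x,\qquad |Z-Z'|\le N:=\big|\{k\in[K]:F\cap(P+k)\ne\emptyset\}\big|.\tag{10}$$

For the mean squared error, take $f>D^{2/3}$ and $r=5\ln D$. Then $\alpha=T/D\le2r/f\le1/2$. Fix $k$ and $i\in U$. There are four ways in which $i$ can put a point of $F$ into $P+k$.

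1. We have $i\in P$ and $\sigma(i)\in P+k$. This has probability $\alpha^2$.
2. We have $\sigma(i)\le T$ and $\sigma(i)\in P+k$. This also has probability $\alpha^2$.
3. We have $i\notin P$, $\sigma(i)\le T$ and $\pi(i)\in P+k$. By conditional uniformity, this has probability at most $\alpha T/(D-T)\le2\alpha^2$.
4. We have $\pi(i)\le T$ and $\pi(\pi(i)-k)\le T$. The case $\pi(i)\ne i+k$ contributes at most $\alpha^2$. The case $\pi(i)=i+k$ contributes $1/D$, and it is possible for at most $T$ values of $i$.

Summing gives $\mathbb EN\le K(5f\alpha^2+\alpha)\lesssim Kr^2/f$.

By (4) with $\beta=1/f$, we have $\max_xv_x\lesssim K/f+r$ except with probability $De^{-r}$. Multiplying the two bounds in (10), and accounting for the failure events, gives
$$\mathbb E(Z-Z')^2\lesssim r\Big(\frac Kf+r\Big)\frac{Kr^2}f+K^2D^{-4}\lesssim r^3KD^{-1/3}.\tag{11}$$

### 3.3 Choosing Between the Alterations

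For the mean squared error, use (7) if $f\le D^{2/3}$ and (11) otherwise. In either case,
$$\mathbb E(Z-Z')^2\lesssim K D^{-1/3}\ln^3D.\tag{12}$$
By (1), $\mathbb EZ'^2\le K/4$. The triangle inequality in $L^2$ now proves Li and Li's claim in the following form.

**Theorem 3.1.** *For all sets $A,B$ and all $K\le D$,*
$$\Big|\mathbb E(\hat J_1-J)^2-\operatorname{Var}\hat J_2\Big|\le\frac{C\ln^{3/2}D}{K\,D^{1/6}}.$$
*In particular, uniformly in $A$, $B$ and $K$ as $D\to\infty$,*
$$K\cdot\mathbb E(\hat J_1-J)^2\le J(1-J)\Big(1-\frac{K-1}{2D-f-1}\Big)+o(1).$$

If $J$ is bounded away from $0$ and $1$, then one permutation beats $K$ independent permutations once $K\gg D^{5/6}\ln^{3/2}D$. At $K=D$, it asymptotically has at most half their mean squared error.

We do not claim that the exponent $1/6$ is optimal, but some error term is necessary. Take $A=[D]$ and $B=\{D\}$. Then $K\hat J_1$ is the indicator of the event $\pi(D)-\pi^{-1}(1)\in[K]$. Separating the case $\pi(D)=1$ shows that this event has probability $\rho=\frac{K+1}D-\frac{K-1}{D(D-1)}$. Therefore
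$$\mathbb EZ^2=\rho\Big(1-\frac{2K}D\Big)+\frac{K^2}{D^2}\ge KJ(1-J)+\frac{D-K(K+2)}{D^2}.$$
For this pair, $\hat J_1$ is strictly worse than MinHash whenever $K(K+2)<D$.

It remains to transfer the tail bound. For each $r\ge1$, we need a coupling in which $|Z-Z'|\lesssim z(r)$ except with probability $Ce^{-cr}$.

If $r>\min\{K,\sqrt{K\Lambda}\}$, then $z(r)\ge K$ and any coupling works. If $r\le2\ln K$, then (12) gives
$$\Pr\big[|Z-Z'|>\sqrt K\big]\lesssim D^{-1/4}\le e^{-r/8}.$$

In the remaining range we have $Ke^{-r}\le e^{-r/2}$, and we switch between the alterations at $f=\sqrt D$. Note that $\sqrt K=\kappa^2\sqrt{eD}$. If $f\le\sqrt D$, then (5) and (6) give
$$|Z-Z'|\lesssim r\big(1+\kappa\sqrt K+r/\Lambda\big)\tag{13}$$
except with probability $Ce^{-r/2}$.

If $f>\sqrt D$, then $1+r/\Lambda\le2\sqrt K\lesssim\kappa^2f$. So (5) gives $g\le C_1\kappa^2f$ for an absolute constant $C_1$. Apply (4) with $\beta=1/(C_1\kappa f)$, and with $r+\ln D\le2r+\Lambda$ in place of $r$. We have $\beta K\lesssim\kappa\sqrt K$ and $\ln(1+\beta f/2)\gtrsim\Lambda$. A union bound over $x$, followed by (10), gives (13) again.

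Finally, $\kappa\lesssim\Lambda^{-1/2}$ and $r\le\min\{K,\sqrt{K\Lambda}\}$, so the right side of (13) is $O(z(r))$. Combining this with the bound on $Z'$ from Section 1 gives our last result.

**Theorem 3.2.** *For all sets $A,B$, all $K\le D$ and all $\varepsilon>0$,*
$$\Pr[|\hat J_1-J|\ge\varepsilon]\le Ce^{-c\Psi(\varepsilon)}.$$
*Consequently, for $\delta\le1/2$, either version of C-MinHash has error below $\varepsilon$ with probability at least $1-\delta$ provided that*
$$K\ge\frac C{\varepsilon^2}\left(\ln\frac1\delta+\frac{\ln^2(1/\delta)}{\ln(eD/K)}\right).$$
*In the range of Theorem 2.2, this condition is also necessary in the worst case, up to the value of $C$.*

A single permutation thus matches the guarantee of ordinary MinHash, up to constants, for failure probabilities down to any fixed power of $K/D$. For much smaller failure probabilities the squared logarithm dominates. A similar square appears in upper bounds for circulant Johnson–Lindenstrauss maps [10].

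## References

[1] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press, 2013.

[2] A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

[3] S. Dahlgaard, M. B. T. Knudsen, and M. Thorup. Fast similarity sketching. In *FOCS*, 2017.

[4] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11(1), 1983.

[5] K. Kang, A. Hood, and B. H. W. Wong. Understanding circulant permutation to extend the CMinHash estimator. arXiv:2610.18551, 2026.

[6] W. Kuszmaul. Train tracks with gaps: Applying the probabilistic method to trains. In *Fun with Algorithms*, 2020. arXiv:2012.00589.

[7] X. Li and P. Li. C-MinHash: Rigorously reducing $K$ permutations to two. arXiv:2109.03337, 2021. See also C-MinHash: Improving minwise hashing with circulant permutation, *ICML*, 2022.

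[8] X. Li and P. Li. C-MinHash: Practically reducing two permutations to just one. arXiv:2109.04595, 2021.

[9] P. Li, A. Shrivastava, J. Moore, and A. C. König. Hashing algorithms for large-scale learning. In *NIPS*, 2011.

[10] J. Vybíral. A variant of the Johnson–Lindenstrauss lemma for circulant matrices. *Journal of Functional Analysis*, 260(4), 2011.
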